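# Weight-Balancing Flows for Matrix Factorizations: A Sharp Threshold Between Polynomial and Exponential Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Attention heads, low-rank adapters and linear layers depend on their weight matrices through products, so they have a non-abelian gauge symmetry. We first construct weight-balancing flows for such symmetries. For a class of spectral regularizers that includes every Schatten-$p$ penalty with $p<\infty$, we give an explicit layerwise flow on full-rank weights. It descends in the regularized loss, and from a balanced start it keeps the regularizer minimal over the gauge orbit. For $p=2$ it is ordinary gradient flow.

We then determine which of these flows learn quickly in a product of $L$ square matrices. If $p>L$, the flow minimizes any smooth convex loss with bounded sublevel sets in polynomial time, once it is continued through singular matrices by an arbitrarily small smoothing. If $p\le L$, which includes gradient flow at every depth $L\ge2$, this fails. We construct a strongly convex, polynomially conditioned least-squares problem on $N\times N$ matrices, with a positive definite target, on which the flow from the identity needs time $N^N$ to reduce the loss by one percent. A variant forces the same delay on gradient flow and small-step gradient descent for two-layer linear networks with weight decay. It holds from a Gaussian initialization at every width beyond a polynomial, although the loss has no spurious local minima. The lower bounds are worst-case and assume exact arithmetic.

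## 1 Introduction

A neural network usually has many settings of its weights that compute the same function. In a ReLU network these include the rescalings at individual hidden units. Saul (2023) used this freedom to minimize a regularizer $\mathcal R$, and then sought a learning dynamics under which $\mathcal R$ stays minimal. For a loss $\mathcal L=\mathcal E+\lambda\mathcal R$, the answer is that each weight $w$ should obey

$$\frac{d}{dt}\left(w\frac{\partial\mathcal R}{\partial w}\right)=-w\frac{\partial\mathcal L}{\partial w}.\tag{1}$$

Each regularizer is thus paired with a flow, and gradient flow is the partner of weight decay.

That work leaves two questions. Does the pairing survive when the symmetry is a group of matrices, as it is in attention? And is there a provable reason to prefer any of these flows to gradient flow? We answer both.

### 1.1 From scalars to matrices

A product $W_2W_1$ is unchanged when its factors are replaced by $W_2T^{-1}$ and $TW_1$. The quantity differentiated in eq. (1) now has two analogues, $W^\top\nabla\mathcal R$ and $(\nabla\mathcal R)W^\top$. A matrix that joins two hidden layers must control both, and for square matrices this gives more equations than unknowns.

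Our first contribution is to show that, for spectral regularizers, the symmetrized equations are consistent and have an explicit solution (Theorem 2.2). In a balanced product of $L$ square matrices, the end-to-end matrix follows a flow of the same kind. For the Schatten-$p$ penalty this flow depends only on $p/L$ (Proposition 2.3), so changing the regularizer has the same effect as changing the depth.

### 1.2 From conservation to convergence

Balancedness is valued largely as a tool for proving convergence (Du et al., 2018; Arora et al., 2019). The simplest test is a loss that is convex in the end-to-end matrix. Polynomial rates are known for special losses, such as isotropic ones with positive definite targets (Bartlett et al., 2018) and those with a restricted isometry property (Li et al., 2018). For general convex losses, wide two-layer factorizations have benign landscapes (Journée et al., 2010) and qualitative guarantees of global convergence (Chizat & Bach, 2018). One might expect a polynomial rate there as well.

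Our second and main contribution is to show that there is no such rate, and to identify the flows that do have one. *The paired flow is fast on all such convex problems exactly when $p>L$* (Theorems 3.1 and 3.2). Gradient flow is on the slow side at every depth $L\ge2$. For two layers, we show that it can stay slow despite random initialization, weight decay and arbitrarily large width (Theorem 3.3).

Section 2 derives the flows, section 3 proves the threshold, and section 4 discusses its limits.

## 2 Weight-balancing flows for matrices

Section 2.1 defines balance and relates it to minimality. Section 2.2 constructs the flow, section 2.3 computes its effect on products, and section 2.4 reviews earlier work.

### 2.1 Preliminaries

Consider a directed acyclic graph with a Euclidean space at each vertex and a full-rank matrix $W_e$ on each edge $e=(v\to v')$. Some vertices are *hidden*. A gauge transformation maps $W_e$ to $T_{v'}W_eT_v^{-1}$, where each $T_v$ is invertible and $T_v=I$ unless $v$ is hidden.

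We assume that the error $\mathcal E$ is differentiable and invariant under gauge transformations near the identity. Examples include query–key products, a key matrix shared by several heads, and low-rank adapters. Differentiating the invariance gives, at each hidden vertex,

$$\sum_{e\text{ into }v}(\nabla_e\mathcal E)\,W_e^\top=\sum_{e\text{ out of }v}W_e^\top\,\nabla_e\mathcal E.\tag{2}$$

Our regularizers have the form $\mathcal R=\sum_e\sum_i\varphi(s_i(W_e))$, where the $s_i$ are singular values. Define $\psi$ by $\psi(s^2)=s\varphi'(s)$ and $\psi(0)=0$. We assume that on $(0,\infty)$ the function $\psi$ is real-analytic, with $\psi>0$ and $\psi'>0$. The Schatten-$p$ penalty has $\varphi(s)=s^p/p$ and $\psi(t)=t^{p/2}$.

The singular value decomposition (SVD) gives $W_e^\top\nabla_e\mathcal R=\psi(W_e^\top W_e)$ and $(\nabla_e\mathcal R)W_e^\top=\psi(W_eW_e^\top)$. We call the weights *balanced* if

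$$Q_v=\sum_{e\text{ into }v}\psi(W_eW_e^\top)-\sum_{e\text{ out of }v}\psi(W_e^\top W_e)$$

vanishes at every hidden vertex. Throughout, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

**Lemma 2.1 (Minimality).** *The weights minimize $\mathcal R$ over their gauge orbit if and only if they are balanced.*

*Proof.* By polar decomposition it suffices to consider $T_v=\exp(tA_v)$ with $A_v$ symmetric. The derivative of $\mathcal R$ at $t=0$ is $\sum_v\operatorname{tr}(A_vQ_v)$, so we need only show that $\mathcal R$ is convex in $t$.

Let $W(t)=\exp(tA)W\exp(-tB)$ with $A,B$ symmetric. Then $\|W(\tfrac12)\|^2$ is the spectral radius of $W(0)^\top W(1)$, which is at most $\|W(0)\|\|W(1)\|$. Applying this to exterior powers gives, for every $k$,

$$\prod_{i\le k}s_i(W(\tfrac12))\le\prod_{i\le k}\sqrt{s_i(W(0))\,s_i(W(1))}.$$

The function $u\mapsto\varphi(\exp u)$ is convex and increasing. Weak majorization (Bhatia, 1997, Ch. II) therefore bounds the regularizer at $t=\frac12$ by the average of its values at $0$ and $1$. Since $W,A,B$ were arbitrary, convexity follows. □

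### 2.2 The flow

Write $\psi[a,b]=(\psi(a)-\psi(b))/(a-b)$, with $\psi[a,a]=\psi'(a)$. Take a full SVD of $W$ and pad its singular values with zeros. Let $H_W$ be the linear map that, in the singular bases, multiplies the $(i,j)$ entry of a matrix by $\psi[s_i^2,s_j^2]$. It is self-adjoint and positive definite. The *weight-balancing flow* is

$$\boxed{H_{W_e}(\dot W_e)=-\nabla_e\mathcal L.}\tag{3}$$

For $p=2$ the map $H_W$ is the identity. For $p=4$ it is $Z\mapsto WW^\top Z+ZW^\top W$.

**Theorem 2.2 (Weight-balancing flows).** *While the weights have full rank, the flow (3) decreases $\mathcal L$ strictly away from stationary points. On each edge, with $G=\nabla_e\mathcal L$,*

$$\frac{d}{dt}\psi(W^\top W)=-(W^\top G+G^\top W),\qquad \frac{d}{dt}\psi(WW^\top)=-(GW^\top+WG^\top).\tag{4}$$

*Consequently $\dot Q_v=-2\lambda Q_v$, and balanced weights stay minimal. Where $W$ has distinct singular values, eq. (3) is the only solution of eq. (4).*

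*Proof.* Descent follows from the positive definiteness of $H_W$. Take a contour that encloses the nonzero eigenvalues of $W^\top W$ and excludes zero. Evaluating residues gives

$$H_W(Z)=\frac1{2\pi i}\oint\psi(\zeta)(\zeta-WW^\top)^{-1}Z(\zeta-W^\top W)^{-1}\,d\zeta.\tag{5}$$

In particular $H_W$ is analytic in $W$. Differentiate Cauchy's formula for $\psi(W^\top W)$ and use $(\zeta-W^\top W)^{-1}W^\top=W^\top(\zeta-WW^\top)^{-1}$. Along any curve this gives

$$\frac{d}{dt}\psi(W^\top W)=W^\top H_W(\dot W)+H_W(\dot W)^\top W.$$

The same computation for $W^\top$ completes eq. (4). When we sum over the edges at $v$, the contribution of $\mathcal E$ cancels by eq. (2), and that of $\lambda\mathcal R$ is $-2\lambda Q_v$.

For uniqueness, apply $H_W$ to the difference of two solutions, and write the result as $Y$ in the singular bases. Then $s_iY_{ij}+s_jY_{ji}=0$ and $s_jY_{ij}+s_iY_{ji}=0$ on the square part of $Y$, so that part vanishes. Each remaining entry appears alone in one equation, multiplied by a nonzero singular value. □

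For scalar weights, eq. (4) is eq. (1) with time running twice as fast.

### 2.3 Depth as an exponent

Now let $\mathcal E$ be a function of $X=W_L\cdots W_1$, where the factors are invertible $N\times N$ matrices. Set

$$\bar{\mathcal R}(X)=L\sum_i\varphi\big(s_i(X)^{1/L}\big),\qquad \bar{\mathcal L}=\mathcal E+\lambda\bar{\mathcal R}.$$

The regularizer $\bar{\mathcal R}$ corresponds to $\bar\psi(t)=\psi(t^{1/L})$. Let $\bar H_X$ be the map built from $\bar\psi$.

**Proposition 2.3 (Reduction).** *At balanced weights $\mathcal L=\bar{\mathcal L}(X)$, and under the flow (3),*

$$\bar H_X(\dot X)=-\nabla\bar{\mathcal L}(X).\tag{6}$$

*Proof.* Since $\psi$ is injective, balance means $W_\ell W_\ell^\top=W_{\ell+1}^\top W_{\ell+1}$. Hence $W_\ell=O_\ell\operatorname{diag}(a)O_{\ell-1}^\top$ for orthogonal matrices $O_\ell$, with $a_i=s_i(X)^{1/L}$. This gives the first claim. In these bases the gradient of $\bar{\mathcal R}(W_L\cdots W_1)$ with respect to $W_\ell$ is $\operatorname{diag}\varphi'(a)$, which is also the gradient of $\mathcal R$. So, with $\tilde G=O_L^\top\nabla\bar{\mathcal L}\,O_0$,

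$$(O_\ell^\top\dot W_\ell O_{\ell-1})_{ij}=-\frac{a_i^{L-\ell}a_j^{\ell-1}}{\psi[a_i^2,a_j^2]}\tilde G_{ij},\qquad (O_L^\top\dot XO_0)_{ij}=-\frac{\sum_\ell a_i^{2(L-\ell)}a_j^{2(\ell-1)}}{\psi[a_i^2,a_j^2]}\tilde G_{ij}.\tag{7}$$

Summing the geometric series shows that the last fraction is $1/\bar\psi[a_i^{2L},a_j^{2L}]$. □

For the Schatten-$p$ penalty, $\bar\psi(t)=t^{r/2}$ with

$$r=p/L.$$

At $p=2L$ the product follows ordinary gradient flow, as though it had never been factorized.

### 2.4 Relation to previous work

Flows that conserve a generalized balance under rescalings appear in Tanaka & Kunin (2021), Saul (2023) and Jacobs & Montúfar (2026). For $p=2$, the matrix conservation laws are known (Du et al., 2018; Nguyen & Montúfar, 2026). In that case Proposition 2.3 is due to Arora et al. (2018), and its Riemannian form to Bah et al. (2022).

The geometry behind this section is classical. Lemma 2.1 is a theorem of Kempf–Ness type (Kempf & Ness, 1979; Azad & Loeb, 1993), and Lindsey & Menon (2025) applied that theory to linear networks. Up to normalization, $H_W$ is the complex Hessian of the regularizer, and Proposition 2.3 is an instance of Kähler reduction (Hitchin et al., 1987). What we add is the explicit learning rule (3).

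## 3 The time needed to learn

Section 3.1 states the threshold, and section 3.2 proves its fast side. Section 3.3 describes a slow problem, and section 3.4 analyzes it. Section 3.5 discusses related results.

### 3.1 The threshold

When $r>1$, a singular value of $X$ can reach zero in finite time. To continue past such times we use the smoothed penalty

$$\varphi(s)=\tfrac1p(s^{2L}+\delta)^{p/(2L)},\qquad\text{for which}\qquad\bar\psi(t)=t(t+\delta)^{r/2-1}.$$

For $\delta>0$ the contour in eq. (5), applied to $\bar\psi$, may enclose zero, so eq. (6) is regular on all square matrices. The bounds below do not depend on $\delta$.

**Theorem 3.1 (Fast flows).** *Let $r=p/L>1$, $0<\delta\le1$ and $\lambda\ge0$. Let $\mathcal E$ be convex and $C^2$, and let $X(t)$ solve eq. (6). Suppose that $D\ge\max(N,\lambda)$, that the set $\{\bar{\mathcal L}\le\bar{\mathcal L}(X(0))\}$ lies in the ball $\|X\|_F\le D$, and that $\|\nabla\mathcal E\|_F\le D$ and $\|\nabla^2\mathcal E\|\le D$ on that ball. Then for $t\ge1$,*

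$$\bar{\mathcal L}(X(t))-\min\bar{\mathcal L}\le\begin{cases}12D^3(r-1)^{-1/2}\,t^{-1/4}&\text{if }r\le2,\\ r(2D^2)^{r/2}\,t^{-1}&\text{if }r\ge2.\end{cases}$$

*If $\mathcal E$ is real-analytic and $X(0)$ is invertible, then $X(t)$ is the product of a continuous path of balanced weights that obeys eq. (3) except at isolated times.*

When $r\le1$, singular values cannot reach zero, so a target with negative determinant is out of reach from the identity. The next theorem shows that learning can be slow without any such obstruction. In it and its successor, $c$ is an absolute constant and $N$ is any sufficiently large multiple of 3.

**Theorem 3.2 (Slow flows).** *There is an error $\mathcal E(X)=\frac12\|\mathcal A(X-X^*)\|_F^2$ with the following properties. The linear map $\mathcal A$ has all its singular values in $[N^{-c},N^c]$, and $X^*$ is symmetric with eigenvalues in $[\frac12,N^c]$. Whenever $1/N\le p/L\le1$, the Schatten-$p$ flow with $\lambda=\delta=0$, started from $W_1=\dots=W_L=I$, satisfies*

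$$\mathcal E(X(t))\ge0.99\,\mathcal E(I)\qquad\text{for all }t\le N^N.$$

Solutions on a finite time interval depend continuously on $\delta$. So for $p\le L$ there is also no polynomial bound that is uniform in $\delta>0$.

**Theorem 3.3 (Slow gradient descent).** *There are a least-squares error $\mathcal E(X)=\frac12\|\mathcal A(X)-b\|_F^2$, with $\|\mathcal A\|,\|b\|_F\le N^c$, and a constant $\lambda\in[1,N^c]$ such that the following holds at every width $w\ge N^c$. Let*

$$\mathcal L=\mathcal E(W_2W_1)+\tfrac\lambda2\big(\|W_1\|_F^2+\|W_2\|_F^2\big),\qquad W_2,\,W_1^\top\in\mathbb R^{N\times w},$$

*and draw the initial weights independently from $\mathcal N(0,2/w)$. With probability at least $1-2^{-N}$, gradient flow has $\mathcal L\ge\min\mathcal L+1$ until time $N^N$. So does gradient descent for $N^N/\gamma$ steps, with any fixed step size $\gamma\le N^{-c}$.*

*The same conclusions hold without weight decay for the loss $F(UU^\top)$, where $F$ is another such error and $U\in\mathbb R^{N\times w}$ has independent $\mathcal N(0,1/w)$ entries.*

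Each loss in Theorem 3.3 is a convex function of the Gram matrix of a factor with more columns than rows. Every second-order stationary point of such a loss is a global minimum (Journée et al., 2010).

### 3.2 Proof of fast convergence

The idea is that, for $r>1$, the map $\bar H_X$ is comparable to the ordinary Hessian of $\bar{\mathcal R}$. The variable $Y=\nabla\bar{\mathcal R}(X)$ therefore keeps moving even where $X$ is nearly singular.

**Lemma 3.4 (Comparison).** *If $1<r\le2$ and $\delta>0$, then for every matrix $G$,*

$$\big\langle G,\ \nabla^2\bar{\mathcal R}(X)\,\bar H_X^{-1}G\big\rangle\ge\tfrac{r-1}{2}\|G\|_F^2.$$

*Proof.* Let $g(s)=s(s^2+\delta)^{r/2-1}$. Then $\nabla\bar{\mathcal R}(X)$ is the upper right block of $g$ applied to $\left(\begin{smallmatrix}0&X\\X^\top&0\end{smallmatrix}\right)$, whose eigenvalues are $\pm s_i$. We use the divided-difference formula for the derivative of a matrix function (Bhatia, 1997, Thm. V.3.3). In the singular bases, $\nabla^2\bar{\mathcal R}$ multiplies the symmetric and antisymmetric parts of a matrix entrywise by

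$$\alpha_{ij}=\frac{g(s_i)-g(s_j)}{s_i-s_j}\qquad\text{and}\qquad\beta_{ij}=\frac{g(s_i)+g(s_j)}{s_i+s_j},$$

respectively. Since $\bar\psi(s^2)=sg(s)$, the map $\bar H_X$ multiplies both parts by $(\alpha_{ij}+\beta_{ij})/2$.

Suppose $s_i\ge s_j$ and put $\omega=g(s_i)/s_i$, taking limits in degenerate cases. The function $g(s)/s$ is nonincreasing, and $g'(s)\ge(r-1)g(s)/s$. Hence $(r-1)\omega\le\alpha_{ij}\le\omega\le\beta_{ij}\le2\omega$. Each of $\alpha_{ij}$ and $\beta_{ij}$ is thus at least $(r-1)/2$ times their average. □

*Proof of Theorem 3.1.* The flow stays in a compact sublevel set, so it exists for all time. Put $G=\nabla\bar{\mathcal L}$ and $\Delta=\bar{\mathcal L}-\min\bar{\mathcal L}$. Convexity gives $\Delta\le2D\|G\|_F$. Every eigenvalue of $\bar H_X$ is a value of $\bar\psi'$ on $[0,D^2]$.

If $r\ge2$, these values are at most $\frac r2(2D^2)^{r/2-1}$. Hence $\dot\Delta\le-\Delta^2/(r(2D^2)^{r/2})$, which integrates to the stated bound.

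If $r\le2$, they are at least $1/(3D)$, so $\|\dot X\|_F^2\le-3D\dot\Delta$. Also $g(s)\le1+s$, which gives $\|Y\|_F\le2D$, $\|G\|_F\le3D^2$ and $\Delta\le6D^3$. By Cauchy–Schwarz, $\int_0^t\|\dot X\|_F\le D^2\sqrt{18t}$.

Now let $J=\langle\nabla\mathcal E,Y\rangle+\frac\lambda2\|Y\|_F^2$, so that $|J|\le4D^3$. Lemma 3.4 gives

$$\dot J=\langle G,\dot Y\rangle+\langle\nabla^2\mathcal E\,\dot X,Y\rangle\le-\tfrac{r-1}{2}\|G\|_F^2+2D^2\|\dot X\|_F.$$

Integrating, we find $(r-1)\int_0^t\|G\|_F^2\le34D^4\sqrt t$. At some time in $[0,t]$ we therefore have $\Delta\le12D^3(r-1)^{-1/2}t^{-1/4}$, and $\Delta$ is nonincreasing.

It remains to lift $X(t)$ to the weights. If $\mathcal E$ is analytic then so is $X(t)$, and its singular times are isolated. On each interval between them, choose a balanced factorization at one time and solve eq. (3) in both directions. By Theorem 2.2 and Proposition 2.3, this lifts $X$ on the whole interval.

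Near a singular time, $X(t)$ has an analytic SVD with signed singular values (Bunse-Gerstner et al., 1991). In its bases the off-diagonal entries of $\dot X$ are $O(\max(s_i,s_j))$. By eq. (7), the off-diagonal entries of $\dot W_\ell$ are then bounded. The diagonal entries are the derivatives of $s_i^{1/L}$, which are integrable. So the lifts have one-sided limits.

These limits are balanced factorizations of the same matrix. Both can be written as $O_\ell\operatorname{diag}(a)O_{\ell-1}^\top$ with the same $O_0$ and $O_L$, so they differ by an orthogonal gauge transformation. Such transformations preserve eq. (3), and we use them to join the lifts continuously. □

### 3.3 A slow problem

Let $N=3n+3$, and set

$$M=n^{40},\qquad h=1/M,\qquad T=M^{25}.$$

We make no attempt to optimize exponents. Asymptotic notation refers to $n\to\infty$, with absolute constants.

Let $\mathcal B$ be the space of symmetric block-diagonal matrices with $1\times1$ blocks $u,x_0,q_0,\dots,q_n$ and $2\times2$ blocks

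$$X_j=\begin{pmatrix}x_j&y_j\\y_j&z_j\end{pmatrix},\qquad1\le j\le n.$$

On $\mathcal B$ define the affine functions

$$\tau=M(u-1)-1,\qquad\xi_0=\frac{x_0-1}{T},\qquad\xi_j=\frac{x_j-1}{M^5}\ \ (1\le j\le n),\qquad\xi_{n+1}=0,$$

$$c_j=\tau-j+(j+1)q_j-\xi_j+\xi_{j+1}\ \ (0\le j\le n),\qquad\eta_j=\frac{y_j}{M}-(j-\tau)\ \ (1\le j\le n).$$

The slow loss is

$$F_0=\frac12(n^2-\tau)^2+\frac12\sum_{j=1}^n\eta_j^2+\frac{M^3}{2}\sum_{j=0}^nc_j^2+\frac{M^3}{2}\sum_{j=1}^n(z_j-1)^2.\tag{8}$$

At the identity, $\tau=-1$, every $c_j$ vanishes, and $F_0=(\frac12+o(1))n^4$. The loss is zero at the point $X^*$ where

$$\tau=n^2,\qquad q_j=z_j=1,\qquad y_j=M(j-n^2),\qquad\xi_j=(n^2+1)(n+1-j).$$

This point satisfies $X^*\succeq I/2$ and $\|X^*\|_F=O(n^3T)$.

Before the proof we describe the mechanism for $r=1$. Think of $\tau$ as a clock that the loss pushes forward. The clock stops at $\tau=k$ until $x_k$ can grow. While it waits, the term $c_k^2$ pulls $x_k$ up and pushes $x_{k+1}$ down with equal force.

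Near a stationary point, a force on $x_j$ changes $\log\det X_j$ at a rate proportional to $1+y_j^2$. The clock sets $y_k\approx0$ and $y_{k+1}\approx M$. So block $k+1$ collapses about $M^2$ times faster than block $k$ recovers, and each wait is about $M^2$ times longer than the last. The slow variable $x_0$ supplies the first wait.

### 3.4 Proof of slow convergence

The following lemma allows a small error in the gradient, so that it covers both lower bounds.

**Lemma 3.5 (Growing delays).** *Let $1/N\le r\le1$. Let $X(t)\in\mathcal B$ be positive definite and continuous, let $G(t)\in\mathcal B$ be piecewise continuous, and suppose that*

$$\frac{d}{dt}X^r=-(GX+XG).\tag{9}$$

*Suppose also that $X(0)\preceq2I$, that $\tau(0)<0$, and that*

$$F_0(X)\le n^4,\qquad\|G-\nabla F_0(X)\|_F\le M^{-26},\qquad\int_0^\infty\operatorname{tr}(GX^{2-r}G)\,dt\le n^4,\tag{10}$$

*the first two bounds holding at all times. Then $\tau(t)<n$ for all $t\le M^n$.*

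*Proof.* Write

$$\theta_j=M^3c_j,\qquad f_j=\theta_{j-1}-\theta_j,\qquad m_j=y_j/z_j.$$

The blocks of $\nabla F_0$ at $u$, $x_0$, $q_j$ and $X_j$ are, in that order,

$$M\Big(\tau-n^2+\sum_j\eta_j+\sum_j\theta_j\Big),\quad-\frac{\theta_0}{T},\quad(j+1)\theta_j,\quad\begin{pmatrix}f_j/M^5&\eta_j/(2M)\\\eta_j/(2M)&M^3(z_j-1)\end{pmatrix}.$$

Let $G_j$ be the block of $G$ at $X_j$, and let $G_0$ be its entry at $x_0$. Put

$$d_j=M^5\operatorname{tr}G_j\quad(j\ge1),\qquad S_i=d_1+\dots+d_i.$$

**Step 1: bounds valid at all times.** From $F_0\le n^4$ we get

$$|c_j|,\,|z_j-1|\le h/8,\qquad|\theta_j|=O(n^2M^{3/2}),\qquad|y_j|,\,|m_j|=O(n^2M),$$

together with $u\ge\frac12$ and $|S_i|\le M^7$. Positivity of $X$ gives $q_j>0$ and $\xi_j\ge-M^{-5}$. The definition of $c_j$ then yields

$$\tau\ge j+h\ \Longrightarrow\ \xi_j\ge\frac{\tau-j}{2},\qquad\qquad\tau\le j-h\ \Longrightarrow\ (j+1)q_j+\xi_{j+1}\ge\frac h2.\tag{11}$$

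If $1\le j\le n$ and $\xi_j\ge h/4$, then $x_j\ge M^4/4$. This dwarfs $y_j^2$, so $X_j\succeq I/2$.

**Step 2: quiet times.** Let $\varepsilon^2=\operatorname{tr}(GX^{2-r}G)$. Call a time *quiet* if $\varepsilon\le M^{-8}$. By eq. (10), the other times have total length at most $n^4M^{16}$.

Fix a quiet time. If a block of $X$ is at least $\nu I$ with $\nu\le1$, then the corresponding block of $G$ has norm at most $\varepsilon/\nu$. That of $\nabla F_0$ therefore has norm at most $2M^{-8}/\nu$. Thus $X_j\succeq I/2$ implies $|f_j|\le4M^{-3}$, and $(j+1)q_j\ge h/4$ implies $|\theta_j|\le8M^{-7}$. With eq. (11) we obtain

$$\tau\ge j+h,\ \ j\ge1\quad\Longrightarrow\quad f_j=O(M^{-3}),\tag{12}$$

$$\tau\le j-h\quad\Longrightarrow\quad\theta_j=O(nM^{-3}).\tag{13}$$

To see eq. (13), note that eq. (11) leaves two cases. Either $|\theta_j|\le8M^{-7}$, or $j<n$ and $|\theta_j-\theta_{j+1}|\le4M^{-3}$. Now induct downward from $j=n$.

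Next let $v=(0,1)^\top$, so that $X_jv=z_j(m_j,1)^\top$. Since $r\le1$, Jensen's inequality gives

$$\|G_jX_jv\|\le\|G_jX_j^{1-r/2}\|_F\,(v^\top X_j^rv)^{1/2}\le\varepsilon z_j^{r/2}.$$

Writing $G_j=\left(\begin{smallmatrix}a&b\\b&a'\end{smallmatrix}\right)$, we have $am_j+b=O(\varepsilon)$ and $bm_j+a'=O(\varepsilon)$. The first relation gives $\eta_j=O(n^4M^{-3/2})$. Together they give $a+a'=(1+m_j^2)a+O(n^2M\varepsilon)$. Hence

$$y_j=M(j-\tau)+o(1),\qquad d_j=(1+m_j^2)f_j+o(1).\tag{14}$$

Finally, the block $u\ge\frac12$ gives

$$\sum_{j=0}^n\theta_j=n^2-\tau+o(1).\tag{15}$$

**Step 3: the rates at quiet times.** Consider a quiet time with $\tau\le n-\frac12$. Equations (13) and (15) rule out $\tau\le-h$. Define its *stage* $k\in\{0,\dots,n-1\}$ by $k-\frac12<\tau\le k+\frac12$.

By eqs. (12) and (13), $\theta_j=\theta_0+O(nM^{-3})$ for $j<k$, and $\theta_j=O(nM^{-3})$ for $j>k$. Therefore

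$$k\theta_0+\theta_k=n^2-\tau+o(1),\qquad d_j=o(1)\ \text{ for }j\notin\{k,k+1\}.\tag{16}$$

Call the time *settled* if $k=0$ or $|\theta_0|\le1$, and *unsettled* otherwise.

At a settled time, $n^2/2\le\theta_k\le2n^2$. Equation (14) gives $m_{k+1}\ge M/3$, and so $d_{k+1}\ge M^2$. If $k\ge1$, then neither $f_k$ nor $\theta_k$ is small, and eqs. (12) and (13) force $|\tau-k|<h$. Then $m_k=O(1)$ and $d_k=O(n^2)$. Thus at settled times

$$S_i\ge M^2\,\mathbf 1[k<i]-O(n^2).\tag{17}$$

At an unsettled time, $\tau>\frac12$, so $x_0\ge T/4$ by eq. (11). Also $|G_0|\ge1/(2T)$. Hence $\varepsilon^2\ge x_0G_0^2\ge1/(16T)$, and the unsettled times have total length at most $16n^4T$. At these times, eqs. (14) and (16) give $S_i\ge-O(n^6M^{7/2})$.

In stage 1 we need the better bound $S_1\ge-O(n^2M^{3/2})$. There are three cases.

- If $\tau\ge1+h$, then $d_1=o(1)$ by eq. (12).
- If $|\tau-1|<h$, then $m_1=O(1)$, and the bound follows from Step 1.
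- If $\tau\le1-h$, then $\theta_1=o(1)$ by eq. (13), so $f_1>0$ by eq. (16).

**Step 4: the first delay.** Let $\chi$ be a primitive of $\frac r2s^{r-2}$. For each block $B$ of $X$, with corresponding block $G_B$ of $G$, eq. (9) gives

$$\frac{d}{dt}\operatorname{tr}\chi(B)=\frac12\operatorname{tr}\Big(B^{-1}\frac{d}{dt}B^r\Big)=-\operatorname{tr}G_B.\tag{18}$$

For $0\le i\le n-1$, let $t_i$ be the first time at which $\tau=i+\frac12$. We may assume that all these times are finite.

We have $x_0(0)\le2$ and $x_0(t_0)\ge T/4\ge4$. Quiet times before $t_0$ are in stage 0, where $\theta_0\le2n^2$. At all times $|\theta_0|\le M^2$. So

$$\frac r8\le\chi(4)-\chi(2)\le-\int_0^{t_0}G_0\,dt\le\frac{3n^2t_0+n^4M^{18}}{T}.$$

Since $r\ge1/N$, it follows that $t_0\ge T/n^4$.

**Step 5: the delays grow.** Let $1\le i\le n-1$. At time $t_i$, Step 1 gives $X_j\succeq I/2$ for every $j\le i$. Since $X_j(0)\preceq2I$, eq. (18) implies

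$$\int_0^{t_i}S_i\,dt\le O(nM^5).$$

We bound the integrand from below by eq. (17) at settled times, by the rest of Step 3 at unsettled times, and by $-M^7$ at all other times. Every quiet time before $t_{i-1}$ has stage $k<i$, and no time before $t_0$ is unsettled. The result is

$$M^2t_{i-1}\le O(n^2t_i)+O(E_i),\qquad E_1=n^6M^{3/2}T,\qquad E_i=n^{10}M^{7/2}T\ \ (i\ge2).$$

Recall that $M^{1/2}=n^{20}$. For $i=1$ the left side is at least $n^{10}E_1$. So $t_1\ge M^2t_0/n^3\ge M^2T/n^7$. For $i\ge2$ the left side is then at least $M^2t_1\ge n^3E_i$. In every case the term $O(E_i)$ can be absorbed, and

$$t_i\ge M^2t_{i-1}/n^3\ge Mt_{i-1}.$$

Thus $t_{n-1}\ge M^{n-1}t_0\ge M^n$. □

To apply the lemma, let $\Pi$ be the orthogonal projection of $\mathbb R^{N\times N}$ onto $\mathcal B$, and define

$$F(X)=F_0(\Pi X)+\tfrac12M^{-54}\|\Pi X-X^*\|_F^2.$$

On $\mathcal B$ this is a quadratic form in $X-X^*$ whose Hessian has eigenvalues in $[M^{-54},M^6]$. Moreover $F(I)=(\frac12+o(1))n^4$, and

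$$F(X)\le n^4\quad\Longrightarrow\quad\|\nabla F(X)-\nabla F_0(\Pi X)\|_F\le2n^2M^{-27}\le\tfrac12M^{-26}.\tag{19}$$

*Proof of Theorem 3.2.* Take $\mathcal E=F+\frac12\|X-\Pi X\|_F^2$, which has the stated form. At positive definite points of $\mathcal B$, the vector field of eq. (6) lies in $\mathcal B$. By uniqueness, the flow from $I$ stays in $\mathcal B$. There eq. (4), applied to $\bar\psi$, becomes eq. (9) with $G=\nabla F(X)$.

The flow is bounded, and $\chi(0^+)=-\infty$ when $r\le1$. So by eq. (18) it remains positive definite for all time. In an eigenbasis of $X$,

$$-\dot{\mathcal E}=\sum_{ij}\frac{s_i^2-s_j^2}{s_i^r-s_j^r}\,G_{ij}^2\ge\sum_{ij}\max(s_i,s_j)^{2-r}G_{ij}^2\ge\operatorname{tr}(GX^{2-r}G).$$

With eq. (19), this verifies eq. (10). Until time $M^n\ge N^N$, Lemma 3.5 gives $\mathcal E\ge\frac12(n^2-n)^2\ge0.99\,\mathcal E(I)$. □

*Proof of Theorem 3.3.* Let $\Gamma$ be a polynomial bound on $\|\nabla F\|$ over the sets $\{\|X\|\le4\}$ and $\{F\le n^4\}$. Let $\lambda\ge\Gamma$ be a sufficiently large fixed power of $M$. Since $I\in\mathcal B$, completing the square turns $F(X)-\lambda\operatorname{tr}X$ into a least-squares error $\mathcal E$ with polynomially bounded data, up to an additive constant.

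Put $U=(W_2+W_1^\top)/2$ and $V=(W_2-W_1^\top)/2$. The symmetric part of $W_2W_1$ is $UU^\top-VV^\top$, so

$$\mathcal L-\min\mathcal L=F(UU^\top-VV^\top)+2\lambda\|V\|_F^2.$$

With $G=\nabla F(UU^\top-VV^\top)\in\mathcal B$, gradient flow reads

$$\dot U=-GU,\qquad\dot V=(G-2\lambda I)V.$$

Initially $U$ and $V$ have independent $\mathcal N(0,1/w)$ entries. The singular values of each lie within $(\sqrt N+a)/\sqrt w$ of 1, except with probability $2\exp(-a^2/2)$ (Vershynin, 2012, Cor. 5.35). For $w\ge N^c$, we thus have $\|UU^\top-I\|\le1/\lambda$ and $\|V\|\le2$ with the stated probability.

As long as $\|G\|\le\Gamma$, we have $\|V(t)\|\le2\exp(-\lambda t)$ and $\|\dot U\|\le\Gamma\|U\|$. These bounds keep $\|U\|,\|V\|\le2$, and hence $\|G\|\le\Gamma$, until the time $t_*=\lambda^{-1/2}$. At that time

$$\|UU^\top-I\|=O(\Gamma/\sqrt\lambda),\qquad\|V\|\le2\exp(-\sqrt\lambda),\qquad\mathcal L-\min\mathcal L\le F(I)+1.$$

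From then on, descent keeps $F\le0.6n^4$. So $\|G\|\le\Gamma$ forever, and $V$ remains smaller than any inverse power of $M$.

Because $G$ is block diagonal, the positive definite matrix $X=\Pi(UU^\top)$ obeys eq. (9) with $r=1$, whatever the width. Also $\operatorname{tr}(GXG)=\|\dot U\|_F^2\le-\dot{\mathcal L}$. With eq. (19), the hypotheses of Lemma 3.5 hold from time $t_*$. Hence $\mathcal L-\min\mathcal L\ge1$ at time $t_*+M^n$, and by monotonicity at all earlier times.

Gradient descent has the updates $U_{k+1}=(I-\gamma G_k)U_k$ and $V_{k+1}=(I+\gamma G_k-2\gamma\lambda I)V_k$. The initial sublevel set of $\mathcal L$ has polynomial radius, independently of $w$. For $\gamma\le N^{-c}$ the descent lemma therefore gives

$$\mathcal L_{k+1}\le\mathcal L_k-\gamma\|G_kU_k\|_F^2,$$

and the estimates for the initial phase are unchanged.

Interpolate the iterates by $U(k\gamma+t)=\exp(-t\tilde G_k)U_k$ for $0\le t\le\gamma$, where $\tilde G_k=-\gamma^{-1}\log(I-\gamma G_k)\in\mathcal B$. This path obeys eq. (9) with $\tilde G_k$ in place of $G$. Both $\tilde G_k-G_k$ and $U-U_k$ are bounded by $\gamma$ times a polynomial. Since $\tilde G_k$ is a function of $G_k$, we also have $\|\tilde G_kU\|_F\le1.1\|G_kU_k\|_F$. So eq. (10) holds, and the lemma applies again.

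Finally, the loss $F(UU^\top)$ is the case $V=0$ of this argument, with time running twice as fast. □

### 3.5 Other related work

The lower bound depends on non-commuting gradients. For diagonal matrices, eq. (9) is the mirror flow $\frac{d}{dt}\chi(X)=-G$. The usual Bregman argument then gives an $O(1/t)$ rate for positive targets, with polynomial constants. Gunasekar et al. (2017) and Li et al. (2022) identified the role of commutativity in implicit bias. Our example shows that it matters for running time, already with $2\times2$ blocks.

Du et al. (2017) proved that gradient descent can need exponential time on a specially built nonconvex function. The idea of a chain of saddles, each delay a multiple of the last, is theirs. Here the saddles come entirely from factorizing a convex quadratic. Shamir (2019) proved a lower bound that is exponential in the depth, whereas ours holds at depth two. Our chain of offset constraints is modeled on the hard functions of Nemirovski & Yudin (1983), and Razin & Cohen (2020) also used determinants to constrain factorized flows.

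Fast rates for two-layer linear networks can be derived from conserved quantities (Min et al., 2021; see also Zhang & Peyré, 2026). Weight decay erases the imbalance, as Theorem 2.2 shows. Jacobs et al. (2026) study how other descent geometries avoid saddles in diagonal networks.

## 4 Discussion

The pairing of flows with regularizers extends from rescalings to matrix symmetries, and the choice of pair can decide whether a convex problem is solved in polynomial time. Two-layer gradient flow lies exactly on the boundary $p=L$, on the slow side. The bound in Theorem 3.1 is polynomial in $1/(r-1)$, so an inverse-polynomial increase in the exponent is enough to cross it.

The results have several limits. The lower bounds use specially chosen linear measurements and large polynomial condition numbers. They drive singular values far below machine precision, and for two layers, injected noise is known to escape strict saddles efficiently (Jin et al., 2017). For depth three or more we treat only the identity initialization. The upper bound concerns continuous time and square factors, so it does not cover narrow adapters or attention heads, although the conservation law does.

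Two questions seem most pressing. Does the flow with $p>L$ have a layerwise discretization with a polynomial guarantee? And can delays grow in the same way in wide ReLU networks, whose hidden units also rotate as they shrink?

## References

S. Arora, N. Cohen, and E. Hazan. On the optimization of deep networks: Implicit acceleration by overparameterization. *ICML*, 2018.

S. Arora, N. Cohen, N. Golowich, and W. Hu. A convergence analysis of gradient descent for deep linear neural networks. *ICLR*, 2019.

H. Azad and J.-J. Loeb. Plurisubharmonic functions and the Kempf–Ness theorem. *Bulletin of the London Mathematical Society*, 25, 1993.

B. Bah, H. Rauhut, U. Terstiege, and M. Westdickenberg. Learning deep linear neural networks: Riemannian gradient flows and convergence to global minimizers. *Information and Inference*, 11, 2022.

P. Bartlett, D. Helmbold, and P. Long. Gradient descent with identity initialization efficiently learns positive definite linear transformations by deep residual networks. *ICML*, 2018.

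R. Bhatia. *Matrix Analysis*. Springer, 1997.

A. Bunse-Gerstner, R. Byers, V. Mehrmann, and N. Nichols. Numerical computation of an analytic singular value decomposition of a matrix valued function. *Numerische Mathematik*, 60, 1991.

L. Chizat and F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. *NeurIPS*, 2018.

S. Du, C. Jin, J. Lee, M. Jordan, B. Póczos, and A. Singh. Gradient descent can take exponential time to escape saddle points. *NeurIPS*, 2017.

S. Du, W. Hu, and J. Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. *NeurIPS*, 2018.

S. Gunasekar, B. Woodworth, S. Bhojanapalli, B. Neyshabur, and N. Srebro. Implicit regularization in matrix factorization. *NeurIPS*, 2017.

N. Hitchin, A. Karlhede, U. Lindström, and M. Roček. Hyperkähler metrics and supersymmetry. *Communications in Mathematical Physics*, 108, 1987.

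T. Jacobs and G. Montúfar. Implicit bias of mirror flow in homogeneous neural networks: Sparse and dense feature learning. arXiv:2605.19458, 2026.

T. Jacobs, C. Zhou, and R. Burkholz. Never saddle for reparameterized steepest descent as mirror flow. arXiv:2603.02064, 2026.

C. Jin, R. Ge, P. Netrapalli, S. Kakade, and M. Jordan. How to escape saddle points efficiently. *ICML*, 2017.

M. Journée, F. Bach, P.-A. Absil, and R. Sepulchre. Low-rank optimization on the cone of positive semidefinite matrices. *SIAM Journal on Optimization*, 20, 2010.

G. Kempf and L. Ness. The length of vectors in representation spaces. In *Algebraic Geometry*, Lecture Notes in Mathematics 732, 1979.

Y. Li, T. Ma, and H. Zhang. Algorithmic regularization in over-parameterized matrix sensing and neural networks with quadratic activations. *COLT*, 2018.

Z. Li, T. Wang, J. Lee, and S. Arora. Implicit bias of gradient descent on reparametrized models: On equivalence to mirror descent. *NeurIPS*, 2022.

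K. Lindsey and G. Menon. Regularization implies balancedness in the deep linear network. arXiv:2511.01137, 2025.

H. Min, S. Tarmoun, R. Vidal, and E. Mallada. On the explicit role of initialization on the convergence and implicit bias of overparametrized linear networks. *ICML*, 2021.

A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

K. Nguyen and G. Montúfar. On parameter symmetries and conservation laws in gradient flow. arXiv:2609.34549, 2026.

N. Razin and N. Cohen. Implicit regularization in deep learning may not be explainable by norms. *NeurIPS*, 2020.

L. K. Saul. Weight-balancing fixes and flows for deep learning. *Transactions on Machine Learning Research*, 2023.

O. Shamir. Exponential convergence time of gradient descent for one-dimensional deep linear neural networks. *COLT*, 2019.

H. Tanaka and D. Kunin. Noether's learning dynamics: Role of symmetry breaking in neural networks. *NeurIPS*, 2021.

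R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press, 2012.

S. Y. Zhang and G. Peyré. Global exponential convergence of two-layer linear network training. arXiv:2610.09356, 2026.
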